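# Paying for Precision Once: Short Proofs for Eigenvalues in Annotated Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Cormode and Hickey verify the eigenvalues of a streamed symmetric $n\times n$ matrix with $b$-bit entries using a proof of $O(n^2b)$ bits, the size of the input. We show that the proof can be as short as the answer. For $b\ge 3\log n$, our one-pass, one-message protocol verifies all eigenvalues to error $2^{-b}$ with $O(nb)$ bits of communication and $O(n^2\log(nb))$ bits of space. Both costs are sublinear when $b=\omega(\log n)$, and their sum is optimal when $b\ge n\log n$. No assumption on eigenvalue gaps or conditioning is needed.

We also show that this saving requires checks of high degree. If a verifier only tests polynomial identities of degree at most $D$, then the largest eigenvalue alone needs $2^{-cD}n^2b$ bits of proof, however much memory is available. Here $c$ is an absolute constant, $n\ge 2^{cD}$ and $b\ge cD\log n$. Both results extend to Principal Component Analysis.

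## 1 Introduction

A data owner who outsources a spectral analysis usually wants a small result: a list of eigenvalues, or a few principal components. Checking it is awkward. An eigenvector shows that an eigenvalue is present, but does not show that a larger one is absent. Cormode and Hickey (2018) resolve this by having the cloud return a whole eigenbasis and repeat the matrix. The owner needs very little memory, but must receive a constant number of matrices at full precision.

In this paper we ask how far that message can be shortened. For an $n\times n$ matrix with $b$-bit entries, and error $2^{-b}$, the costs in bits are as follows.

| Method | Communication | Space |
|---|---|---|
| Keep the input | none | $n^2b$ |
| Cormode and Hickey (2018) | $O(n^2b)$ | $O(b)$ |
| Theorem 3 | $O(nb)$ | $O(n^2\log(nb))$ |

To our knowledge, this is the first one-message protocol for the spectrum in which both costs can be asymptotically smaller than the input. That happens as soon as $b=\omega(\log n)$. For $b=O(\log n)$, the total cost is no better than before.

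Our verifier keeps the matrix modulo a small secret prime. This would let it check the characteristic polynomial, but that polynomial can itself occupy $\Theta(n^2b)$ bits. We replace it with approximate roots and a single exact sum of squares, of $O(nb)$ bits, which bounds all their errors together. The main work is to achieve this when roots are repeated, clustered or exponentially large.

The resulting check has high degree in the input, whereas earlier streaming protocols for matrices test identities of constant degree. Our second result shows that this difference is necessary. For every constant $D$, and for $b$ at least a suitable multiple of $\log n$, verifiers that only test identities of degree $D$ need $\Omega(n^2b)$ bits for the largest eigenvalue, even with unlimited space. Within this class, the communication cost of Cormode and Hickey is optimal, including its dependence on the precision.

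Section 2 gives the model and reviews prior work. Section 3 presents the protocol and the lower bound, and Section 4 applies them to Principal Component Analysis (PCA).

## 2 Preliminaries

### 2.1 Annotated Data Stream Model

A verifier with private random bits reads the input once, and then reads one message from a helper who knows the input. The message contains the claimed answer, which the verifier accepts or rejects and need not store. Long numbers may be read a bit at a time. Logarithms are to base 2.

**Definition 1.** *A protocol is **complete** if every input has a message that contains a valid answer and is always accepted. It is **sound** if every message containing an invalid answer is accepted with probability at most $1/3$. An **$(h,v)$-protocol** is complete and sound, with messages of $O(h)$ bits and verifier space $O(v)$ bits.*

Our main lower bound concerns the following class.

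**Definition 2.** *Let the input have rows $x_1,\dots,x_n$. An **equation of order $D$** has the form*
$$\sum_{I\subseteq[n],\ |I|\le D} g_I\big((x_i)_{i\in I}\big)=0,$$
*where the $g_I$ are arbitrary functions into an abelian group. A protocol has **order $D$** if, for each message and each choice of random bits, the inputs it accepts when they are streamed row by row are the solutions of a system of such equations.*

Every polynomial identity of degree at most $D$ in the entries, over $\mathbb Z$ or modulo any integer, has order $D$. The same is true after an arbitrary transformation of each row. The definition does not limit the number of equations, the space, or any tests made on the message alone. Comparing a linear fingerprint of the input with that of a replayed copy has order 1. Fingerprinting a covariance matrix has order 2, as do the sum-check protocols for inner products and matrix products.

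### 2.2 Fingerprint techniques

**Residues.** A *$b$-bit integer* has absolute value below $2^b$. Fixed precision inputs reduce to this case by scaling. Our fingerprint of a matrix $A$ is $A\bmod p$, where $p$ is uniform among the first $R$ primes above $n$. It can be maintained under entries or additive updates arriving in any order. The prime has $O(\log(n+R))$ bits. A nonzero integer $x$ has at most $\log|x|$ prime divisors, so
$$\Pr[p\mid x]\le \frac{\log|x|}{R}. \tag{1}$$

**Multiplicative fingerprints.** The residues of $A$ and $B$ determine the residue of $AB$. Cormode and Hickey (2018, Theorem 2) showed that fingerprints with this property need $\Omega(n)$ bits. A short argument shows that residues are optimal up to the size of $p$.

**Theorem 1.** *Let $f_x$ map $n\times n$ binary matrices to $s$-bit strings, with $\Pr_x[f_x(A)=f_x(0)]\le 1/3$ for all $A\neq0$. Suppose that $x$, $f_x(A)$ and $f_x(B)$ determine $f_x(AB)$ whenever $AB$ is also binary. Then $s=\Omega(n^2)$.*

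*Proof.* Alice holds $A$, Bob holds $(i,j)$, and they share $x$. Let $E_i$ have a single 1, in position $(i,i)$. From $f_x(A)$, Bob computes $f_x(E_iAE_j)$ and compares it with $f_x(0)$. This reveals $A_{ij}$ with probability at least $2/3$. It therefore solves INDEX on $n^2$ bits, which needs $\Omega(n^2)$ one-way communication (Kremer et al., 1999). $\square$

### 2.3 Related Work

Chakrabarti et al. (2009) introduced the model and proved that INDEX on $N$ bits requires $(h+1)v=\Omega(N)$. Lower bounds for general verifiers are typically of this product form; see Ghosh and Shah (2024). They say little about $h$ when $v$ is large. Daruki et al. (2015) verify that $k$ given pairs are approximate eigenpairs. Their protocol does not show that these are the top $k$, and its communication is at least quadratic for $k=n$.

Checking a claimed integer modulo a random prime is standard in certificates for exact linear algebra (Kaltofen et al., 2011; Dumas and Kaltofen, 2014). That work aims at low verification time, and certifies the signature of a matrix by sending its entire characteristic polynomial. Dumas et al. (2015) point out that the size of this polynomial makes such certificates quadratic over $\mathbb Z$, even with interaction.

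Several of our ingredients are classical. Merging tests into a sum of squares is folklore. Lemma 1 is the inclusion theorem for Weierstrass corrections (Smith, 1970; Carstensen, 1991), and the nodes in Lemma 2 are a lattice version of weighted Fekete points (Saff and Totik, 1997). The lower bound uses the multiparty discrepancy method of Babai et al. (1992), together with the observation of Håstad and Goldmann (1991) that a low-degree term misses some player's variables.

## 3 Linear Algebraic Checks

Throughout this section $n\ge4$ and $b\ge3\log n$.

### 3.1 Locating the Roots of a Polynomial

Let $P(z)=\sum_{j=0}^n a_jz^j$ have degree $n$. For distinct *nodes* $z_1,\dots,z_n\in\mathbb C$, define
$$Q_i=a_n\prod_{j\ne i}(z_i-z_j),\qquad w_i=\frac{P(z_i)}{Q_i}.$$
Small values of $w_i$ certify that the nodes approximate the roots, counted with multiplicity.

**Lemma 1.** *If $|w_i|\le\rho$ for all $i$, then the roots can be numbered so that $|\lambda_i-z_i|\le2n^2\rho$ for all $i$.*

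*Proof.* For $s\in[0,1]$, consider the monic polynomial
$$P_s(z)=\prod_j(z-z_j)\cdot\Big(1+s\sum_i\frac{w_i}{z-z_i}\Big).$$
By interpolation, $P_1=P/a_n$. No $P_s$ has a root outside the closed discs of radius $n\rho$ about the nodes. By continuity in $s$, each connected component of their union contains as many roots of $P$ as nodes. Each component has diameter at most $2n^2\rho$. $\square$

Rounding the roots need not produce distinct nodes, and separating a cluster carelessly can make $w_i$ exponentially large. Nevertheless, good nodes always exist on the integer lattice.

**Lemma 2.** *For every $P$ of degree $n$, there are distinct Gaussian integers $z_1,\dots,z_n$ with $|w_i|\le24n^4$ for all $i$.*

*Proof.* Put $\eta=2n^3$, and tile the plane by closed axis-parallel squares of side $\eta$ with Gaussian integer corners. For each root, take a tile containing it and the eight neighbouring tiles. Let $\Gamma$ be the oriented boundary of the union of these tiles. It consists of whole tile edges, has length at most $12n\eta$, and lies at distance at least $\eta$ from every root. Let $Z$ be the set of Gaussian integers on $\Gamma$, so $|Z|\ge n$.

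Choose $(z_1,\dots,z_n)\in Z^n$ to maximize
$$\frac{\prod_{i<j}|z_i-z_j|}{\prod_i|P(z_i)|}.$$
The maximum is positive, so the nodes are distinct. Fix $i$, and write
$$g(z)=\prod_{j\neq i}(z-z_j),\qquad \phi(z)=a_ng(z)/P(z).$$
Varying $z_i$ alone shows that $\max_Z|\phi|=|\phi(z_i)|=1/|w_i|$.

Every pole of $\phi$ is enclosed by $\Gamma$, and $\phi(z)=1/z+O(1/z^2)$ at infinity. Hence $|\oint_\Gamma\phi|=2\pi$, and some $\zeta\in\Gamma$ has $|\phi(\zeta)|\ge1/(2n\eta)$.

It remains to move $\zeta$ to the lattice. Cut each edge into $n$ segments of length $2n^2$. Let $\sigma$ be a segment containing $\zeta$, and let $\mu=\max_\sigma|g|$. Markov's inequality for polynomials gives
$$\max_\sigma|g'|\le \frac{2(\deg g)^2}{2n^2}\,\mu\le\mu.$$
Some $z\in Z\cap\sigma$ is within $1/2$ of a point where $|g|=\mu$, so $|g(z)|\ge\mu/2\ge|g(\zeta)|/2$. Comparing the linear factors of $P$ gives
$$|P(z)/P(\zeta)|\le(1+2n^2/\eta)^n<3.$$
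Therefore $1/|w_i|\ge|\phi(z)|\ge1/(12n\eta)=1/(24n^4)$. $\square$

### 3.2 Root Check

Sending every $P(z_i)$ would be too expensive. The helper instead sends one weighted sum of squares. At large nodes we also discard the low-order terms of $P$, to keep this sum short.

**Theorem 2.** *Let $P$ have degree $n$ and $L$-bit integer coefficients, where $L\ge n\log n$. Suppose that the verifier holds $P\bmod p$, with $p$ drawn as in Section 2.2 and $R$ a sufficiently large constant multiple of $L$. Then there is an $(L,\ n^2\log L)$-protocol giving Gaussian integers $z_1,\dots,z_n$ that match the roots of $P$, with multiplicity, to within $2^{11}n^7$.*

*Proof.* **The nodes.** Let $\ell_i\ge1$ be least such that the real and imaginary parts of $z_i$ are $\ell_i$-bit integers. The honest helper uses the nodes of Lemma 2, which are within $48n^6$ of the roots by Lemma 1. Landau's inequality gives $\prod_i\max(1,|\lambda_i|)\le(n+1)2^L$. Hence there is an integer $K=O(L)$, with $K\ge L$ and depending only on $n$ and $L$, such that honest nodes satisfy $2\sum_i\ell_i\le K$.

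The helper sends $a_n$, the lengths $\ell_i$ in unary, and the nodes. The verifier requires that the claimed $a_n$ is a nonzero $L$-bit integer and is correct modulo $p$. It also requires that the nodes are distinct, have the stated lengths, and satisfy $2\sum_i\ell_i\le K$. By (1), a wrong $a_n$ survives with probability at most $1/3$, so assume it is right. Since $1+|z_i|\le4^{\ell_i}$,
$$\prod_i(1+|z_i|)\le2^K. \tag{2}$$

**Truncation.** Put $J_i=\min\{n,\lceil2K/(\ell_i-1)\rceil\}$, with $J_i=n$ when $\ell_i=1$. Define
$$u_i=\sum_{j=0}^{J_i}a_{n-J_i+j}\,z_i^{\,j},\qquad \Delta_i=Q_i/z_i^{\,n-J_i}.$$
We claim that
$$|u_i|\le2^{11K},\qquad 1\le|\Delta_i|\le2^{12K},\qquad |w_i-u_i/\Delta_i|\le1. \tag{3}$$

We have $J_i\ell_i\le5K$, so $(1+|z_i|)^{J_i}\le2^{10K}$. This gives the bound on $u_i$. The upper bound on $\Delta_i$ follows by also using (2) and $|z_i-z_j|\le\max(1,|z_i|)(1+|z_j|)$.

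If $J_i=n$, then $\Delta_i$ is a nonzero Gaussian integer and $u_i/\Delta_i=w_i$. Otherwise $|z_i|\ge2^{\ell_i-1}\ge2$ and $|z_i|^{J_i}\ge2^{2K}$. Distinct nodes are at least 1 apart, so $|z_i|\le|z_i-z_j|(1+|z_j|)$ for $j\ne i$. Multiplying these inequalities and using (2) gives $|z_i|^n\le2^K|Q_i|$, whence $|\Delta_i|\ge2^K$. The discarded terms of $P(z_i)$ have total modulus at most $2^L|z_i|^{n-J_i}$. Thus $|w_i-u_i/\Delta_i|\le2^L/|\Delta_i|\le1$, proving (3).

**The weights.** The verifier needs the approximate size of each $\Delta_i$ without storing the nodes. The helper sends the signs first, and then interleaves the bits of all nodes from the highest position to the lowest. Node $i$ joins at position $\ell_i-1$.

For each pair $x,y$ of real parts, and each pair of imaginary parts, the verifier tracks the difference $\delta$ of the signed prefixes read so far. With $s$ positions left, $|x-y-2^s\delta|<2^{s+1}$. As soon as $|\delta|\ge40n$, it records $(\delta,s)$ and stops updating that pair. Every difference is thus known exactly or to relative error at most $1/(19n)$, and in particular its sign is known. The verifier treats $a_n$ and the individual nodes in the same way, by comparing them with 0. All this takes $O(n^2\log K)$ bits.

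Each $|\Delta_i|$ is a product or quotient of at most $2n$ of the estimated moduli. Floating point arithmetic with $O(\log n)$-bit mantissas therefore yields integers $e_i\ge0$ with
$$|\Delta_i|/4\le2^{e_i}\le4|\Delta_i|.$$
This computation is deterministic and independent of $p$, so the helper can reproduce it.

**The check.** Let $E=\max_ie_i$, and consider the integer
$$Y=\sum_{i=1}^n4^{E-e_i}|u_i|^2.$$
By (3), $Y\le2^{O(K)}$. For honest nodes, $|u_i|/2^{e_i}\le4(24n^4+1)\le100n^4$. Hence $Y<\tau4^E$, where $\tau$ is the least power of two above $10^4n^9$.

The helper ends with a nonnegative integer $\hat Y$ written in $\log(\tau4^E)=O(K)$ bits. The verifier computes $Y\bmod p$ from the residues of the coefficients and nodes, and accepts if $\hat Y\equiv Y\pmod p$. Completeness follows, and the whole message has $O(L)$ bits.

If $\hat Y\ne Y$, then by (1) the verifier accepts with probability at most $1/3$. If $\hat Y=Y$, then every $|u_i|/2^{e_i}$ is below $\sqrt\tau$. By (3), $|w_i|\le4\sqrt\tau+1\le570n^{9/2}$, and Lemma 1 bounds the error by $2^{11}n^7$. $\square$

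### 3.3 Eigenvalues and Generalised Eigenvalues

**Theorem 3.** *Let $A$ and $B$ be $n\times n$ matrices of $b$-bit integers, streamed in any order, with $B$ nonsingular and $b\ge3\log n$. There is an $(nb,\ n^2\log(nb))$-protocol that finds all roots of $\det(\lambda B-A)$, with multiplicity, to absolute error $2^{-b}$.*

*Every protocol needs $\Omega(nb)$ bits of communication, even for symmetric $A$ and $B=I$. In particular, the sum of the two costs is optimal up to a constant factor when $b\ge n\log n$.*

*Proof.* Let $T=2^{b+11+7\lceil\log n\rceil}$ and $P(z)=\det(zB-TA)$. The coefficients of $P$ have absolute value at most $n!\,((T+1)2^b)^n$, so we may take $L=O(nb)$. The verifier keeps $A$ and $B$ modulo $p$. It finds $P\bmod p$ from $n+1$ determinants by interpolation, using $O(n^2)$ residues. Theorem 2 then certifies the values $z_i/T$ to error $2^{11}n^7/T\le2^{-b}$.

For the lower bound, take the diagonal matrices whose entries are strictly increasing multiples of 4 in $[0,2^b)$. There are $\binom{2^{b-2}}{n}\ge2^{nb/3}$ of them, and no answer is valid for two. Finally, $n^2\log(nb)=O(nb)$ when $b\ge n\log n$. $\square$

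The matrices need not be symmetric or diagonalizable. The costs do not depend on the condition number of $B$, although an eigenvalue may have $\Theta(nb)$ bits before the binary point.

**The helper is necessary.** A routine reduction gives $(h+1)v=\Omega(n^2b)$ for arbitrary streams, when $b$ is at least a large multiple of $\log n$. Alice streams the off-diagonal entries of $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, where $X$ contains multiples of 4 in $[0,2^{b/3})$. Bob supplies the diagonal, with 0 at the two coordinates linked by $X_{ij}$ and $-2^{b-1}$ elsewhere. Then
$$X_{ij}\le\lambda_{\max}\le X_{ij}+\frac{\|X\|_2^2}{2^{b-1}-\|X\|_2}\le X_{ij}+1.$$
An estimate of $\lambda_{\max}$ to within 1 determines $X_{ij}$, and so solves INDEX on $\Omega(n^2b)$ bits.

### 3.4 Lower Bounds for Checks of Bounded Order

We first show that equations of bounded order can force the value of a long sum of matrix products only on a very small set. We then encode such a sum in a single eigenvalue.

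Fix $k\ge3$, $m\ge4k$, $t\ge1$ and a prime $q\ge m$. Let $X=(X_{i,j})_{i\in[t],j\in[k]}$ range over arrays of $m\times m$ matrices with entries in $\{0,\dots,q-1\}$. Call $(X_{i,j})_{i\in[t]}$ the $j$th *block*, and define, over the integers,
$$F(X)=\sum_{i=1}^tX_{i,k}X_{i,k-1}\cdots X_{i,1}.$$

**Lemma 3.** *Let $\mathcal V$ be the solution set of a system of equations $g_1(X)+\dots+g_k(X)=0$ in abelian groups, where each $g_j$ is independent of block $j$. If $F$ is constant on $\mathcal V$, then $\mathcal V$ has density at most $q^{-tm^2/(k^22^{k+1})}$.*

*Proof.* There are finitely many $X$, so we may combine the system into one equation in a finitely generated abelian group. The indicator of $\mathcal V$ is the Haar average of $\prod_j\gamma(g_j(X))$ over the characters $\gamma$ of that group.

Let $\psi$ be a nontrivial additive character of $\mathbb F_q$. Since $\psi(\operatorname{tr}F)$ is constant on $\mathcal V$, the density $\delta$ satisfies
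$$\delta\le\Big|\mathbb E_X\,\psi(\operatorname{tr}F(X))\prod_j\gamma(g_j(X))\Big|$$
for some $\gamma$. Apply Cauchy–Schwarz once for each block. Step $j$ duplicates block $j$ and removes all factors arising from $g_j$, since these have modulus 1 and do not depend on that block. As $F$ is linear in each block, we obtain
$$\delta^{2^k}\le\mathbb E_{X,X'}\,\psi(\operatorname{tr}F(X-X'))=\beta^t.$$
Here, for independent uniform $U_j\in\mathbb F_q^{m\times m}$,
$$\beta=\mathbb E\,\psi(\operatorname{tr}U_k\cdots U_1)=\Pr[U_{k-1}\cdots U_1=0].$$

If this product vanishes, some factor has nullity at least $s=\lceil m/k\rceil\ge4$. Some $s$ rows of that factor then lie in the span of its other $m-s$ rows. A union bound gives
$$\beta\le k\binom ms q^{-s^2}\le q^{1+s-s^2}\le q^{-m^2/(2k^2)}.\qquad\square$$

**Lemma 4.** *Fix an $m\times m$ integer matrix $C$, and let $\Lambda=2tk(mq)^{2k}+1$. There is a symmetric integer matrix $M(X)$ of dimension $(tk+1)m$, each row of which depends on at most two blocks, such that:*

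1. *if $F(X)=C$, then $M(X)$ is positive definite;*
2. *if $F(X)\ne C$, then $M(X)$ has an eigenvalue at most $-1/\Lambda$.*

*Proof.* Take vectors of variables $y,x_{i,j}\in\mathbb R^m$ for $i\in[t]$ and $j\in[k]$. Set $x_{i,0}=y$ and $r_{i,j}=x_{i,j}-X_{i,j}x_{i,j-1}$. Let $M(X)$ be the matrix of the quadratic form
$$\|y\|^2+\Lambda\sum_{i,j}\|r_{i,j}\|^2-2\Big\|\sum_ix_{i,k}-Cy\Big\|^2. \tag{4}$$
The rows for $y$ depend only on block 1. The rows for $x_{i,j}$ depend only on block $j$ and, if $j<k$, block $j+1$.

Telescoping gives
$$\sum_ix_{i,k}-Cy=(F(X)-C)y+\sum_{i,j}X_{i,k}\cdots X_{i,j+1}\,r_{i,j}.$$
Each $X_{i,j}$ has norm at most $mq$, so the last sum has squared norm at most $tk(mq)^{2k}\sum\|r_{i,j}\|^2$. If $F(X)=C$, then (4) is therefore at least $\|y\|^2+\sum\|r_{i,j}\|^2$, which is positive on nonzero vectors.

Otherwise, choose a standard basis vector $y$ with $(F(X)-C)y\ne0$, and choose the $x_{i,j}$ so that every $r_{i,j}$ vanishes. By integrality, (4) is at most $-1$. The whole vector has squared norm at most $\Lambda$. $\square$

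**Theorem 4.** *There is an absolute constant $c$ such that the following holds for $D\ge1$, $n\ge2^{cD}$ and $b\ge cD\log n$. Any protocol of order $D$ that finds the largest eigenvalue of a symmetric $n\times n$ matrix of $b$-bit integers to within 1 needs at least $2^{-cD}n^2b$ bits of communication, regardless of its space. The same holds for deciding positive definiteness.*

*Proof.* Set
$$k=2D+1,\qquad t=3k^32^{k+1},\qquad m=\lfloor n/(tk+1)\rfloor.$$
For large $c$ we have $m\ge4k$ and $m\ge n/2^{O(D)}$. Let $q\ge n$ be a prime, to be fixed shortly. The entries of $F(X)$ lie in $[0,q^{2k})$, so some value $C$ is taken on a set of density at least $q^{-2km^2}$.

Apply Lemma 4 to this $C$, and pad $M(X)$ to dimension $n$ with an identity block. Put $A(X)=-3\Lambda M(X)$. Its largest eigenvalue is negative if $F(X)=C$, and is at least 3 otherwise. By (4), its entries have absolute value $q^{O(k)}$. Since $b\ge cD\log n$, Bertrand's postulate lets us choose $q\ge n$ with $\log q=\Omega(b/k)$ so that these entries have $b$ bits.

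Suppose that messages have at most $h$ bits. Among the $X$ with $F(X)=C$, one message is honest for a set of overall density at least $2^{-h-1}q^{-2km^2}$. The answer in that message is less than 1. Let $\mathcal V$ consist of all $X$ for which this message is accepted on $A(X)$ for every choice of random bits. By completeness, $\mathcal V$ contains the set just described. By soundness, $F=C$ throughout $\mathcal V$.

The set $\mathcal V$ is defined by equations of order $D$ in the rows of $A(X)$. Each term depends on at most $2D<k$ blocks. Grouping the terms by a block that they miss puts the equations in the form of Lemma 3. Hence
$$2^{-h-1}q^{-2km^2}\le q^{-3km^2}.$$
This gives $h+1\ge km^2\log q=\Omega(m^2b)$, as required. For positive definiteness, use $M(X)$ as the input. $\square$

## 4 Statistical Analysis

### 4.1 Principal Component Analysis

Let $S$ be an $n\times d$ matrix of $b$-bit integers whose rows arrive one at a time, with $n,d\ge4$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of its sample covariance matrix $\operatorname{Cov}(S)$. The PCA protocol of Cormode and Hickey (2018) sends $\Theta(d^2b)$ bits however few components are wanted. We can make the cost proportional to their number.

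**Theorem 5.** *Let $b\ge3\log(nd)$ and $1\le r\le d$. There is an $(rdb,\ d^2\log(db))$-protocol that gives every $\lambda_i$ to within $2^{-b}$, together with vectors $\hat v_1,\dots,\hat v_r$ satisfying*
$$\|\operatorname{Cov}(S)\hat v_i-\lambda_i\hat v_i\|\le2^{-b},\qquad|\hat v_i^T\hat v_j-\delta_{ij}|\le2^{-b}.$$

*Proof.* The integer matrix
$$G=n(n-1)\operatorname{Cov}(S)=nS^TS-(S^T\mathbf 1)(S^T\mathbf 1)^T$$
has $O(b)$-bit entries. The verifier obtains $G\bmod p$ by keeping $n$, $S^TS$ and $S^T\mathbf1$ modulo $p$. It suffices to prove the guarantees for $G$.

Let $T=2^{\kappa b}$ for a large integer constant $\kappa$, and apply Theorem 2 to $\det(zI-TG)$. The verifier knows the order of the real parts of the nodes; call them $\mu_1\ge\dots\ge\mu_d$. The true roots are real, and sorting does not increase the largest matching error. Thus $|\mu_i-T\lambda_i(G)|\le2^{11}d^7$.

The helper next sends an integer matrix $V\in[-T,T]^{d\times r}$ and the value
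$$Y'=\|TGV-V\operatorname{diag}(\mu_1,\dots,\mu_r)\|_F^2+\|V^TV-T^2I\|_F^2.$$
An honest helper obtains $V$ by rounding $T$ times the top $r$ orthonormal eigenvectors. The terms of order $T^2$ inside each norm cancel, so $Y'<2^{c_0b}T^2$ for an integer constant $c_0$ independent of $\kappa$.

The verifier enforces this length and checks $Y'$ modulo $p$. For any admissible message the true value is at most $2^{O(db)}$, so (1) applies to a false claim. If the claim is true, both Frobenius norms are at most $2^{c_0b/2}T$. Dividing by $T^2$, and using the bound on $\mu_i$, shows that the columns of $V/T$ meet the guarantees when $\kappa$ is large enough. This step adds $O(rdb)$ bits of message and $O(rd)$ stored residues. $\square$

### 4.2 The Variance of the First Component

**Theorem 6.** *There is an absolute constant $c$ such that the following holds for $D\ge1$, $d\ge2^{cD}$, $b\ge cD\log d$ and $n=4d(d+1)$. Any protocol of order $D$ in the rows of $S$ that finds $\lambda_1$ to within 1 needs at least $2^{-cD}d^2b$ bits of communication, regardless of its space.*

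*Proof.* Take the $d\times d$ matrices $A=A(X)$ from Theorem 4. Choose an integer $\alpha\le q^{O(k)}$, independent of $X$, so that $H=\alpha I+(n-1)A$ is always diagonally dominant with nonnegative diagonal. Writing $\mathbf e_i$ for the standard basis, and taking each sign from $H_{ij}$,
$$H=\sum_{i<j}|H_{ij}|(\mathbf e_i\pm\mathbf e_j)(\mathbf e_i\pm\mathbf e_j)^T+\sum_i\Big(H_{ii}-\sum_{j\ne i}|H_{ij}|\Big)\mathbf e_i\mathbf e_i^T.$$
Write each coefficient as a sum of four integer squares, by a fixed rule. This expresses $H$ as a sum of $2d(d+1)$ matrices $ss^T$, where each integer vector $s$ is a function of a single row of $A$.

Let the rows of $S$ be these vectors and their negatives. The columns have mean zero, so
$$\operatorname{Cov}(S)=2A+\frac{2\alpha}{n-1}I.$$
Thus an estimate of $\lambda_1$ gives one of $\lambda_{\max}(A)$. Each row of $S$ depends on at most two blocks and has entries of size $q^{O(k)}$, so the proof of Theorem 4 applies. $\square$

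## 5 Concluding Remarks

A proof of the spectrum need only be a constant factor longer than the spectrum itself, and the verifier's memory can be almost independent of the precision. For large enough $n$ and $b/\log n$, checks of any fixed order can save only a constant factor over sending the matrix.

Theorem 4 does not apply to general verifiers. With $O(nb)$ communication, their optimal space lies between $\Omega(n)$ and $O(n^2\log(nb))$ in the range of Section 3.3, and we do not know whether sublinear total cost is possible for $b=O(\log n)$. We have not optimized the running time of either party, or evaluated the protocols experimentally.
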